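# Sharp Efficiency Bounds and Honest Confidence Intervals for a Constant Treatment Effect below the Root-$n$ Threshold, Conditional on Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on a constant treatment effect in a partially linear model with $d$ covariates. The propensity score and the outcome regression lie in Hölder classes with known radii and known orders $p_1,p_2$, where $p_1+p_2<d/2$, so that root-$n$ inference is impossible. The treatment is bounded and random, and the error distributions are unknown apart from moment bounds. Coverage is conditional on the covariates, which are drawn from an unknown, positive, Hölder continuous density on a cube. For all such $p_1,p_2$, we find the exact asymptotic minimax quantiles of excess length among all honest one-sided confidence intervals (CIs). A kernel-weighted average over close pairs of observations attains the bound. The corresponding two-sided 95% CI is asymptotically within a factor 1.000002 of the shortest honest fixed-length CI. If $p_1,p_2\ge1$ and the variance bounds bind, the critical value at the bandwidth that is optimal for mean squared error depends only on the dimension: it is a quantile of $|N(\sqrt d/2,1)|$.

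## 1 Introduction

This paper studies confidence intervals (CIs) for the coefficient $\beta$ in the model

$$
y_i=\beta w_i+g(x_i)+u_i,\qquad E w_i=m(x_i),\qquad E[u_i\mid w_i]=0, \tag{1}
$$

where $w_i$ is a treatment and $x_i\in\mathbb R^d$ is a vector of covariates. Suppose that $m$ and $g$ have Hölder smoothness $p_1$ and $p_2$. If $p_1+p_2>d/2$, one can estimate $\beta$ at the root-$n$ rate (Donald and Newey, 1994), and the semiparametric efficiency bound provides a benchmark (Chamberlain, 1992). If $p_1+p_2<d/2$, that benchmark is unattainable. This case includes Lipschitz functions of five or more covariates, and functions of nine or more covariates with bounded second derivatives.

For nonparametric regression at a point, Armstrong and Kolesár (2020, AK hereafter) show what to do when bias is not negligible. One keeps a kernel estimator and enlarges the critical value, by an amount that at the optimal bandwidth is determined by the rate of convergence. That no other method does much better follows from Donoho (1994) and Armstrong and Kolesár (2018), whose bounds concern linear functionals over convex classes. These bounds do not cover (1) with a random treatment, where the bias is a product of errors in two unknown functions. Armstrong and Kolesár (2021) restore linearity by conditioning on treatments and covariates, which gives up the smoothness of $m$. They note that, without this conditioning, the asymptotic constant in non-regular cases is unknown.

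We find this constant for model (1), conditioning on the covariates but not on the treatments, throughout the range $p_1+p_2<d/2$. The efficient estimator uses only pairs of observations whose covariates are unusually close. It takes differences within each pair, corrects them by optimal interpolation, and weights each pair by a triangular kernel in its worst-case bias. The resulting one-sided CI is asymptotically minimax among all procedures. At the 95% level, the two-sided CI is within a factor $1+2\times10^{-6}$ of the best fixed-length CI. Its fixed-length version is at least 91% efficient in worst-case expected length among all CIs. For a binary treatment, Lipschitz functions and constant variance bounds, the estimator is caliper matching with Epanechnikov weights.

The critical value has a simple form, but it is no longer determined by the rate of convergence. If $p_1,p_2\ge1$, the rate is $n^{-(p_1+p_2+2)/(d+4)}$, which improves with smoothness. Yet when the variance bounds bind, the ratio of the bias bound to the standard error at the mean squared error (MSE) optimal bandwidth is always $\sqrt d/2$. With nine covariates, the 95% critical value is 3.14.

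The main step is the lower bound. We construct priors on $(m,g)$ under which almost all observations carry no information about $\beta$, while each close pair carries just the information that the estimator uses. The construction loses nothing in the Hölder constants. What remains is a regression at a boundary point over a Taylor class, of the kind AK analyze, with pairs as observations.

The results have four main restrictions. The effect is constant, and the smoothness constants are known. The lower bounds are for procedures whose coverage and risk are evaluated conditionally on the covariates, as in AK's fixed-design model. They also use the fact that the error distribution is unknown. We do not treat the boundary case $p_1+p_2=d/2$.

Our estimator builds on several earlier ones. Differencing in (1) goes back at least to Yatchew (1997). Robins et al. (2008) showed that close pairs give fast rates when smoothness is below one, and Shen et al. (2020) studied their optimality for variance estimation. For smoothness above one, the idea of correcting a close-pair difference with neighboring observations is due to Aronow and Lopatto (2026) and Dobriban et al. (2026). They study a constant variance, and our rate equals theirs when $p_1=p_2$. These papers concern rates rather than constants. Our priors refine the random-sign mixtures of Robins et al. (2009). Gaussian limits of such mixtures are familiar from minimax testing (Ingster and Suslina, 2003), and Donoho and Nussbaum (1990) reduce quadratic estimation of a quadratic functional to a linear problem. The form of the optimal weights is that of Sacks and Ylvisaker (1978).

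Section 2 states the results, Section 3 specializes them, and Section 4 compares them with other approaches. Appendix A studies the geometry of the design, and Appendix B proves the theorems.

## 2 General results

### 2.1 Setup and estimators

For $s>0$, let $\underline s=\lceil s\rceil-1$. For $f:\mathbb R^d\to\mathbb R$, define

$$
|f|_s=\sup_{x\ne x'}\frac{\|\nabla^{\underline s}f(x)-\nabla^{\underline s}f(x')\|}{\|x-x'\|^{s-\underline s}},
$$

using the Euclidean norm and the associated operator norm. We write

$$
p=p_1+p_2,\qquad q_j=\min\{p_j,1\},\qquad q=q_1+q_2,
$$
$$
D=\frac dq,\qquad r=\frac2{D+2},\qquad \epsilon_n=n^{-(p+q)/(2q+d)}.
$$

**Assumption 2.1.** The orders satisfy $p_1,p_2>0$ and $p<d/2$. The $x_i$ are i.i.d. draws from a strictly positive, Hölder continuous density $\pi$ on $[0,1]^d$.

The assumption implies $r<1/2$. We condition on the $x_i$. A statement holds *for typical designs* if there are sets of designs, with probability tending to one, such that it holds along every sequence of designs from these sets.

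Fix $M_1,M_2>0$ and continuous functions $\nu:[0,1]^d\to(0,1/4)$ and $\sigma^2:[0,1]^d\to(0,\infty)$. Fix also $K>\max\{\sup\sigma^4,\sup\sigma^{-2}\}$. The parameter space $\mathcal P_n$ consists of all distributions under which the $(y_i,w_i)$ are independent, $w_i\in[0,1]$, model (1) holds for some $\beta\in\mathbb R$, and

$$
|m|_{p_1}\le M_1,\qquad |g|_{p_2}\le M_2,\qquad \operatorname{var}(w_i)\ge\nu(x_i),
$$
$$
1/K\le E[u_i^2\mid w_i]\le\sigma^2(x_i),\qquad E[u_i^4\mid w_i]\le K.
$$

A CI $\mathcal C_n$ is *honest* if $\liminf_n\inf_{P\in\mathcal P_n}P(\beta\in\mathcal C_n)\ge1-\alpha$. We say that the *variance bounds bind* along a sequence of distributions if $\operatorname{var}(w_i)-\nu(x_i)$ and $E[u_i^2\mid w_i]-\sigma^2(x_i)$ tend to zero uniformly.

**Interpolation.** For a set $\mathcal S\subset\mathbb R^d$, let

$$
\rho_s(x;\mathcal S)=\sup\{f(x): |f|_s\le1,\ f=0\text{ on }\mathcal S\}.
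$$

If $\mathcal S$ and $\rho_s(x;\mathcal S)$ are finite, there are coefficients $c_z$ such that

$$
\Big|f(x)-\sum_{z\in\mathcal S}c_zf(z)\Big|\le\rho_s(x;\mathcal S)\,|f|_s\quad\text{for all }f. \tag{2}
$$

To see this, extend evaluation at $x$ from the subspace $\{f=0\text{ on }\mathcal S\}$ by the Hahn–Banach theorem. The difference between evaluation and its extension vanishes on the subspace, so it is a combination of evaluations on $\mathcal S$. For $s\le1$, we have $\rho_s(x;\mathcal S)=\operatorname{dist}(x,\mathcal S)^s$, and we put weight one on the nearest neighbor.

**Pairs.** Let $\ell=n^{-1/d}$, $L=(\log n)^2$ and $\delta=\exp(-\sqrt{\log n})$. Call a pair $e=(i,i')$ with $i<i'$ *isolated* if:

1. $\|x_i-x_{i'}\|\le\delta\ell/4$;
2. the ball $B(x_{i'},4L\ell)$ lies in the cube; and
3. the design points in this ball, other than $x_i$, are at least $\delta\ell$ apart.

We call $x_e=x_{i'}$ the center of the pair, and write $\nu_e=\nu(x_e)$ and $\sigma_e^2=\sigma^2(x_e)$. Sums over $e$ run over isolated pairs.

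Let $\mathcal S_e$ be the set of design points other than $x_i$ in $B(x_e,L\ell)$. Put $\rho_{je}=\rho_{p_j}(x_i;\mathcal S_e)$ and $\rho_e=\rho_{1e}\rho_{2e}$. Pairs with $\rho_e=\infty$ are dropped. Let $c_{je}\in\mathbb R^n$ be the contrast on the left side of (2). Identifying functions with their vectors of values, we have $|c_{1e}'m|\le M_1\rho_{1e}$ and $|c_{2e}'g|\le M_2\rho_{2e}$. The estimator rests on the identity

$$
E\big[(c_{1e}'w)\,c_{2e}'(y-\beta w)\big]=(c_{1e}'m)(c_{2e}'g).
$$

For the pairs that matter, both contrasts are close to the simple difference within the pair. When the variance bounds bind, such a pair therefore acts as one observation of $\beta$, with variance $\sigma_e^2/\nu_e$ and bias at most

$$
b_e=M_1M_2\,\rho_e/(2\nu_e).
$$

**Estimators and CIs.** Let the kernel $k:[0,\infty)\to[0,\infty)$ be bounded and almost everywhere continuous, with bounded support and positive integral. Given a bandwidth $h$, put $k_e=k(b_e/h)/\sigma_e^2$ and

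$$
\hat\beta=\frac{\sum_ek_e(c_{1e}'w)(c_{2e}'y)}{\hat Q},\qquad \hat Q=\sum_ek_e(c_{1e}'w)(c_{2e}'w),
$$
$$
\widehat{\operatorname{bias}}=\frac{M_1M_2\sum_ek_e\rho_e}{\hat Q},\qquad
\widehat{\operatorname{se}}^2=\frac{\sum_ek_e^2(c_{1e}'w)^2\,\big(c_{2e}'(y-\hat\beta w)\big)^2}{\hat Q^2}.
$$

Let $z_{1-\alpha}$ and $\operatorname{cv}_{1-\alpha}(t)$ be the $1-\alpha$ quantiles of $N(0,1)$ and $|N(t,1)|$. Following AK, we use the CIs

$$
\hat\beta\pm\operatorname{cv}_{1-\alpha}\big(\widehat{\operatorname{bias}}/\widehat{\operatorname{se}}\big)\,\widehat{\operatorname{se}}
\qquad\text{and}\qquad
\big[\hat\beta-\widehat{\operatorname{bias}}-z_{1-\alpha}\widehat{\operatorname{se}},\ \infty\big). \tag{3}
$$

If $\hat Q\le0$ or $\widehat{\operatorname{se}}=0$, we report the estimate zero and the whole line.

### 2.2 Coverage and efficiency

The bounds involve one geometric constant. For a set $\mathcal S$ containing $0$, define $\lambda_s(v;\mathcal S)=\|v\|^s$ if $s\le1$, and

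$$
\lambda_s(v;\mathcal S)=\sup\{v'\nabla f(0):|f|_s\le1,\ f=0\text{ on }\mathcal S\}\qquad\text{if }s>1.
$$

Let $\Pi$ be a unit-intensity Poisson process on $\mathbb R^d$ with a point added at $0$. Put

$$
V=E\operatorname{vol}\{v:\lambda_{p_1}(v;\Pi)\,\lambda_{p_2}(v;\Pi)\le1\}.
$$

This constant depends only on $(d,p_1,p_2)$. It is positive and finite by Lemma A.3. Finally, let

$$
J=\frac V2\int\frac{\nu(x)}{\sigma^2(x)}\Big(\frac{2\nu(x)}{M_1M_2}\Big)^{D}\pi(x)^{1+p/q}\,dx,
\qquad
\Omega=\Big(\frac{(D+1)(D+2)}{2J}\Big)^{1/(D+2)}. \tag{4}
$$

Write $\mu(dt)=Dt^{D-1}dt$ on $[0,\infty)$. Appendix A shows that, for typical designs,

$$
\epsilon_n^2\sum_e\frac{\nu_e}{\sigma_e^2}F(b_e/h)\to J\eta^D\int F\,d\mu\qquad\text{if }h/\epsilon_n\to\eta\in(0,\infty), \tag{5}
$$

for every bounded, almost everywhere continuous $F$ with bounded support.

**Theorem 2.1.** *Let Assumption 2.1 hold, and let $h/\epsilon_n\to\eta\in(0,\infty)$, where $h$ may depend on the design. For typical designs:*

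*(i) Both CIs in (3) are honest.*

*(ii) If the variance bounds bind, then*

$$
\widehat{\operatorname{bias}}=hB(k)(1+o_P(1)),\qquad
\widehat{\operatorname{se}}=(Jn^{1+p/q}h^D)^{-1/2}S(k)(1+o_P(1)),
$$

*where $B(k)=\int tk\,d\mu/\int k\,d\mu$ and $S(k)=(\int k^2d\mu)^{1/2}/\int k\,d\mu$.*

Part (ii) has the form of AK's scaling condition, with $\gamma_b=1$, $\gamma_s=-D/2$ and effective sample size $n^{1+p/q}$. We call the minimizer of the sum of the two squared leading terms the MSE-optimal bandwidth. At this bandwidth, for every kernel, the bias-sd ratio is

$$
t^*=\sqrt{1/r-1}=\sqrt{d/(2q)}. \tag{6}
$$

We now compare (3) with all other procedures. For $\tau>0$, let $\hat\beta_\tau$ use the triangular kernel $k(t)=(1-t)_+$ and the bandwidth $h_\tau$ that solves

$$
\sum_e\frac{\nu_e}{\sigma_e^2}(h_\tau-b_e)_+^2=\tau^2. \tag{7}
$$

Computing $h_\tau$ requires neither $\pi$ nor $V$. Since $\int(1-t)_+^2d\mu=2/((D+1)(D+2))$, (5) and monotonicity give $h_\tau/\epsilon_n\to\Omega\tau^r$.

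Define the *asymptotic half-length* of a two-sided CI as the infimum of all $\chi$ such that $\sup_{P\in\mathcal P_n}P(\text{length}>2\chi\epsilon_n)\to0$. For a fixed-length CI, this is the limit superior of its half-length divided by $\epsilon_n$.

**Theorem 2.2.** *Let Assumption 2.1 hold. Let $0<\alpha\le0.2$, $z=z_{1-\alpha}$ and $Z\sim N(0,1)$. For typical designs:*

*(i) Let $\gamma\in(\alpha,1)$ and $\tau=(z+z_\gamma)/2$. Every honest CI $[\hat c,\infty)$ satisfies*

$$
\liminf_n\ \epsilon_n^{-1}\sup_{P\in\mathcal P_n}\operatorname{quantile}_{\gamma,P}(\beta-\hat c)\ \ge\ 2\Omega\tau^r.
$$

*The one-sided CI in (3) based on $\hat\beta_\tau$ attains this bound as a limit.*

*(ii) Every honest two-sided CI has asymptotic half-length at least $\Omega z^r$. The two-sided CI in (3) based on $\hat\beta_z$ has asymptotic half-length at most $\Gamma\Omega z^r$, where*

$$
\Gamma=r\operatorname{cv}_{1-\alpha}\big((1/r-1)z\big)/z.
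$$

*The fixed-length CI $\hat\beta_z\pm\Gamma\Omega z^r\epsilon_n$ is also honest. If $\alpha=0.05$, then $\Gamma<1+2\times10^{-6}$.*

*(iii) Every honest two-sided CI satisfies*

$$
\liminf_n\ \epsilon_n^{-1}\sup_{P\in\mathcal P_n}E_P[\text{length}]\ \ge\ 2\Omega\,E(z-Z)_+^r.
$$

*(iv) Every estimator $\tilde\beta$ satisfies*

$$
\lim_{C\to\infty}\liminf_n\sup_{P\in\mathcal P_n}E_P\min\{\epsilon_n^{-2}(\tilde\beta-\beta)^2,C\}\ \ge\ 0.8\,\Omega^2r^r(1-r)^{1-r}.
$$

*For $\hat\beta_\tau$ with $\tau^2=r/(1-r)$, the left side is at most $\Omega^2r^r(1-r)^{1-r}$, even with $\limsup$ in place of $\liminf$.*

*If $\nu$ is constant, all the lower bounds continue to hold when $w_i$ is known to be binary.*

The design, the smoothness constants and the variances enter every bound only through $\Omega$. Thus $J$ takes over the role that the efficient information has in the root-$n$ case.

Part (iii) limits the gains from variable-length CIs. The efficiency of the fixed-length CI in (ii) is at least $E(1-Z/z)_+^r/\Gamma$. The numerator is convex in $r$. For $\alpha=0.05$, it equals 0.950, 0.934 and 0.942 at $r=0^+$, $1/4$ and $1/2$, so the efficiency exceeds 0.91 throughout.

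**Remark 2.1.** Viewed as a function of $b_e$, the mean of a pair's observation lies within $b_e$ of $\beta$. This is a Taylor class condition. AK point out that Taylor classes allow erratic behavior away from the point of interest, and that Hölder classes can give shorter CIs. Here no such gain is available, although $m$ and $g$ satisfy global Hölder conditions. Distinct pairs are far enough apart that their biases can be set separately.

## 3 Applications

### 3.1 Lipschitz classes and caliper matching

Let $p_1=p_2=1$ and $d\ge5$, and let $\nu$ and $\sigma^2$ be constant. Then $\rho_e=\|x_i-x_{i'}\|^2$, and $V$ is the volume of the unit ball. The rate is $\epsilon_n=n^{-4/(d+4)}$, and

$$
\Omega=\Big(\frac{(d+2)(d+4)\,\sigma^2}{4V\nu\int\pi^2}\Big)^{2/(d+4)}\Big(\frac{M_1M_2}{2\nu}\Big)^{d/(d+4)}.
$$

With a binary treatment, pairs with the same treatment status drop out of $\hat\beta$. The estimator averages treated-minus-control differences over the remaining isolated pairs. The weights are $(1-\|x_i-x_{i'}\|^2/\text{caliper}^2)_+$, with a caliper of order $n^{-2/(d+4)}$. The fraction of the sample used tends to zero. By Theorem 2.2(i), discarding the rest costs nothing to first order for one-sided inference.

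### 3.2 Higher-order smoothness

If $p_1,p_2\ge1$, then $q=2$, so $r=4/(d+4)$ and $t^*=\sqrt d/2$. Extra smoothness shrinks the interpolation error of each pair, which improves the rate. But the error remains linear in the distance within the pair, and it is this exponent that determines the critical value.

| $d$ | $r$ | $t^*$ | $\operatorname{cv}_{0.95}(t^*)$ | Efficiency of MSE-optimal bandwidth |
|---|---|---|---|---|
| 5 | 4/9 | 1.118 | 2.763 | 0.955 |
| 9 | 4/13 | 1.5 | 3.145 | 0.910 |
| 16 | 1/5 | 2 | 3.645 | 0.870 |

*Table 1. Values for $p_1,p_2\ge1$ with $p<d/2$, when the variance bounds bind. The last column divides the bound $\Omega z^r$ by the limiting scaled half-length of the 95% CI with the triangular kernel and MSE-optimal bandwidth.*

### 3.3 Practical implementation

The CIs depend on the smoothness constants only through the product $M_1M_2$, which must be specified. The bounds are proportional to $(M_1M_2)^{1-r}$.

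The functions $\nu$ and $\sigma^2$ in the weights matter for efficiency only. The proof of Theorem 2.1(i) is unchanged if the weights use any other positive continuous functions.

The trimming sequences $L$ and $\delta$ were chosen to simplify the proofs, and we make no finite-sample claims for them. For $p_j>1$, the contrasts solve a convex optimal recovery problem, whose computation we do not study.

## 4 Comparison with other approaches

The first two comparisons assume that the variance bounds bind.

**Other kernels.** By Theorem 2.1(ii) and the calculation in AK's Section 2, kernels are ranked by $S(k)^rB(k)^{1-r}$, whatever the criterion. The uniform kernel has efficiency $2^{r/2}(1-r/2)^{1-r/2}\ge0.958$ relative to the triangular kernel. Unweighted caliper matching therefore loses little if the caliper is chosen well.

**Other bandwidths.** AK find that the MSE-optimal bandwidth is 99% efficient for CIs when $r=4/5$. Table 1 shows larger losses here, so it is worth using (7) with $\tau=z_{1-\alpha}$. Undersmoothing is also more costly. The standard error grows like $t^{r-1}$ as the bias-sd ratio $t$ falls, and $1-r>1/2$.

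**Unconditional inference.** Our CIs also have asymptotically correct coverage when the covariates are treated as random. The lower bounds do not carry over to that setting. When $\pi$ is known or sufficiently smooth, higher-order influence functions exploit averaging over the covariates and attain the rate $n^{-2p/(2p+d)}$ (Robins et al., 2008). This equals $\epsilon_n$ if $p_1,p_2\le1$ and is faster otherwise. We do not determine the unconditional constant.

## Appendix A Geometry of the design

We use rescaled points $z_i=x_i/\ell$, and we write $C,c$ for positive constants. Let $a=n^{-(d-2p)/(d(2q+d))}$, so that

$$
\ell^pa^q=\epsilon_n,\qquad na^d=\epsilon_n^{-2}. \tag{8}
$$

Let $R=C_0(\log n)^{1/d}$. Note that $a$ is a negative power of $n$, while $L$, $R$ and $1/\delta$ are $n^{o(1)}$. Also $R/L\to0$, and $\delta$ decreases faster than any power of $1/L$. Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that equals one on $B(0,1/4)$ and vanishes outside $B(0,1/2)$.

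For large $C_0$, binomial tail bounds and a covering argument show that the following event has probability tending to one.

**(D)** Every ball of radius $R$ in the rescaled cube contains at least two points $z_i$, and no unit ball contains more than $C_0\log n$.

Centers of distinct isolated pairs are more than $3L$ apart. Otherwise, both members of the second pair lie in the ball of the first pair $(i,i')$. By condition 3, one of them is $z_i$. The other is then within $\delta/2$ of $z_{i'}$, so it equals $z_{i'}$. In particular, contrasts from different pairs involve disjoint observations.

Given an isolated pair, translate so that $z_{i'}=0$. Write $v=z_i$, and let $\mathcal S$ be the rescaled and translated $\mathcal S_e$. Then $\rho_{je}=\ell^{p_j}\rho_{p_j}(v;\mathcal S)$.

**Lemma A.1.** *Let $s=p_j$ and $s'=s-\underline s$. On (D), for large $n$ and uniformly over isolated pairs:*

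*(a) If $|f|_s\le1$ and $f=0$ on $\mathcal S$, then $\tilde f=\phi(\cdot/L)f$ satisfies $|\tilde f|_s\le1+o(1)$ and $\sup\|\nabla^{\underline s}\tilde f\|\le CR^{s'}$.*

*(b) We have $c\|v\|^{q_j}\delta^s\le\rho_s(v;\mathcal S)\le C\|v\|^{q_j}R^s$. If $s\le1$, then $\rho_s(v;\mathcal S)=\lambda_s(v;\mathcal S)$. If $s>1$, the two differ by at most $C\|v\|^{\min\{s,2\}}R^s$.*

*(c) The $\ell_1$ distance between $c_{je}$ and the simple difference of observations $i$ and $i'$ is at most $\|v\|^{q_j}n^{o(1)}$.*

*Proof.* Let $f$ be as in (a). We first prove a standard bound for functions with many zeros (cf. Wendland, 2005):

$$
\|\nabla^lf\|\le CR^{s-l}\quad\text{on }B(0,L/2),\qquad l\le\underline s. \tag{9}
$$

Let $T$ be the Taylor polynomial of degree $\underline s$ at $x\in B(0,L/2)$, and let $\mathcal B=B(x,C_1R)$ with $C_1\ge1$. Equivalence of norms on polynomials gives $\sup_{\mathcal B}\|\nabla T\|\le C_2\sup_{\mathcal B}|T|/(C_1R)$, where $C_2$ does not depend on $C_1$. Every point of $\mathcal B$ is within $2R$ of a zero of $f$ in $\mathcal B$. Hence

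$$
\sup_{\mathcal B}|T|\le C(C_1R)^s+(2C_2/C_1)\sup_{\mathcal B}|T|.
$$

Taking $C_1\ge4C_2$ gives $\sup_{\mathcal B}|T|\le CR^s$, and (9) follows.

(a) Write $\phi_L=\phi(\cdot/L)$ and $\nabla^{\underline s}\tilde f=\phi_L\nabla^{\underline s}f+G$. By (9) and the product rule, $G$ is bounded by $CR^{s'}(R/L)$ and has Lipschitz constant at most $CR^{s'-1}(R/L)$. Its Hölder constant of order $s'$ is thus at most $CR/L$. For $x'\in B(0,L/2)$ and any $x$, the increment of $\phi_L\nabla^{\underline s}f$ is

$$
\phi_L(x)\big[\nabla^{\underline s}f(x)-\nabla^{\underline s}f(x')\big]+\big[\phi_L(x)-\phi_L(x')\big]\nabla^{\underline s}f(x').
$$

Its norm is at most $(1+C(R/L)^{s'})\|x-x'\|^{s'}$. The increment is zero if neither point is in $B(0,L/2)$. The bound on the supremum follows from (9).

(b) If $s\le1$, the point of $\mathcal S$ nearest to $v$ is $0$, so $\rho_s=\|v\|^s$. If $s>1$, the upper bound and the comparison with $\lambda_s$ follow from (9) and Taylor's theorem. For the lower bound, use $f(x)=\phi(x/\delta)\,x'v/\|v\|$. It vanishes on $\mathcal S$, equals $\|v\|$ at $v$, and has seminorm at most $C\delta^{1-s}$.

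(c) Apply (2) to $\phi((\cdot-x)/\delta)$ for each $x\in\mathcal S$. This bounds $|1-c_0|$, and each $|c_x|$ with $x\ne0$, by $C\delta^{-s}\rho_s(v;\mathcal S)$. Now use (b) and $\#\mathcal S\le C(L/\delta)^d$. ∎

The next lemma shows that a function can usually be changed at one design point alone, unless that point has a very close neighbor. Its proof uses products of affine factors, as do the interpolation estimates of Aronow and Lopatto (2026). Define

$$
\kappa_{ji}=\sup\{f(z_i):|f|_{p_j}\le1,\ f=0\text{ outside }B(z_i,1)\text{ and at all other design points}\}.
$$

Let $T_1<T_2<\cdots$ be the distances from $z_i$ to the other design points.

**Lemma A.2.** *There is $\upsilon>0$ such that, for $0<t<t'\le1$ and $j=1,2$,*

$$
P(\kappa_{ji}\le t^{q_j},\ T_1\ge t')\le Ct^d(t/t')^\upsilon.
$$

*Proof.* Put $s=p_j$, $z_i=0$ and $\bar T_l=\min\{T_l,1\}$. If $s\le1$, the function $(\bar T_1^s-\|x\|^s)_+$ shows that the event is empty.

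Let $s>1$, so that $d\ge3$. Put $I=\lceil s\rceil$ and $\bar T=\bar T_{I+2}$. Multiply $\phi(x/\bar T)$ by affine factors that equal one at $0$ and together vanish at all neighbors closer than $\bar T$. If their zero sets are at distances $d_1,d_2,\ldots\le\bar T$ from $0$, rescaling shows that the product has seminorm at most $C\bar T^{-s}\prod_l(\bar T/d_l)$.

Using one factor per neighbor, with $d_l=T_l$, gives $\kappa_{ji}\ge c\prod_{l=1}^{I+1}\bar T_l$.

If $T_2<1$, we can instead use a single factor for the two nearest neighbors. The line through them is at distance at least $T_1\sin\vartheta/2$ from $0$, where $\vartheta$ is the angle between them. This gives $\kappa_{ji}\ge cT_1\sin\vartheta\prod_{l=3}^{I+1}\bar T_l$.

Taking the geometric mean of the two bounds gives $\kappa_{ji}\ge c\bar T_1X$, where

$$
X=(T_2\sin\vartheta)^{1/2}\prod_{l=3}^{I+1}\bar T_l\quad\text{if }T_2<1,\qquad X=1\quad\text{otherwise}.
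$$

By Markov's inequality, it suffices to show that $E[(\bar T_1X)^{-d-\upsilon};T_1\ge t']\le Ct'^{-\upsilon}$. Split the expectation by the number $N$ of the first $I+1$ neighbors that lie in the unit ball. Their joint density is at most $(\sup\pi)^N$. The terms with $N\le1$ contribute at most $Ct'^{-\upsilon}$. In polar coordinates, a term with $N\ge2$ contributes at most

$$
C\int_{t'}^1t_1^{-1-\upsilon}dt_1\int(\sin\vartheta)^{(d-\upsilon)/2-2}d\vartheta
\int_{0<t_2<\cdots<t_N<1}t_2^{(d-\upsilon)/2-1}\prod_{l=3}^Nt_l^{-1-\upsilon}\,dt_2\cdots dt_N.
$$

Take $\upsilon=1/(2I)$. Then $(d-\upsilon)/2>1>(I-1)\upsilon$, so the last two integrals are finite. ∎

**Lemma A.3.** *We have $0<V<\infty$. For continuous $F$ with bounded support in $[0,1]^d\times[0,\infty)$,*

$$
\epsilon_n^2\sum_eF(x_e,\rho_e/\epsilon_n)\ \overset{P}{\to}\ \frac V2\iint F(x,t)\,\pi(x)^{1+p/q}\,dx\,\mu(dt).
$$

*Proof.* We may take $F\ge0$, with $F=0$ for $t>t_F$.

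*Mean.* Write the rescaled displacement within the pair as $av$. By (8), the mean of the left side is

$$
\frac{n-1}{2n}\iint\pi(x)\pi(x+\ell av)\,E\Big[F\Big(x,\ a^{-q}\prod_j\rho_{p_j}(av;\mathcal S)\Big);\ \text{isolated}\Big]\,dv\,dx. \tag{10}
$$

A contributing pair has $\kappa_{ji}\le\rho_{p_j}(av;\mathcal S)\le(t_F^{1/q}a)^{q_j}$ for some $j$, and it has $T_1=a\|v\|$. By Lemma A.2, for fixed $W>t_F^{1/q}$ and large $n$, the region $\|v\|>W$ contributes at most $CW^{-\upsilon}$ to (10).

Now fix $v$ and an interior point $x$. The pair is isolated with probability $1-O(L^d\delta^d)\to1$. Let $\Pi_x=\pi(x)^{-1/d}\Pi$. By the Poisson approximation and Hölder continuity of $\pi$, we can couple $\mathcal S$ with $\Pi_x\cap B(0,L)$, with failure probability $O(L^d((L\ell)^c+1/n))\to0$. Lemma A.1(b) gives

$$
a^{-q_j}\rho_{p_j}(av;\mathcal S)=\lambda_{p_j}(v;\mathcal S)+o_P(1).
$$

Moreover, $\lambda_s(v;\Pi_x\cap B(0,L))$ decreases to $\lambda_s(v;\Pi_x)$, which is bounded over unit vectors $v$. Indeed, once the points determine polynomials of degree $\underline s$, the feasible functions have locally bounded derivatives, and the Arzelà–Ascoli theorem applies.

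Let $\Lambda_x(v)=\prod_j\lambda_{p_j}(v;\Pi_x)$. Bounded convergence on $\|v\|\le W$, together with the tail bound, shows that (10) converges to the finite limit

$$
\frac12\iint\pi(x)^2\,EF(x,\Lambda_x(v))\,dv\,dx.
$$

The function $\Lambda_x$ is homogeneous of degree $q$, and it equals $\pi(x)^{-(p-q)/d}\prod_j\lambda_{p_j}(\cdot;\Pi)$. Hence $E\operatorname{vol}\{\Lambda_x\le t\}=Vt^D\pi(x)^{p/q-1}$. This identifies the limit and shows that $V<\infty$. Boundedness of $\Lambda_x$ on the unit sphere gives $V>0$.

*Variance.* Let $Y=\sum_eF(x_e,\rho_e/\epsilon_n)$, and let $Y^{(l)}$ be its value after redrawing $z_l$. The Efron–Stein inequality states that $\operatorname{var}(Y)\le\sum_lE(Y-Y^{(l)})_+^2$.

A positive term of $Y$ can change only if its ball of radius $4L$ contains the old or the new $z_l$. Since centers are $3L$ apart, at most $C$ terms qualify for each $l$. Each ball contains at most $C(L/\delta)^d$ old points, and at most $CL^d$ new points on average. The expected number of positive terms is $O(\epsilon_n^{-2})$, by the first part of the proof. Thus $\operatorname{var}(\epsilon_n^2Y)\le\epsilon_n^2n^{o(1)}\to0$. ∎

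Let $H=a\delta^{-1/2}$. Call an isolated pair *close* if $\|z_i-z_{i'}\|\le H$. Call an index $i$ *free* if it is not in a close pair and $\kappa_{ji}\ge La^{q_j}$ for $j=1,2$. Call all indices that are neither free nor in a close pair *residual*.

**Lemma A.4.** *The number of residual indices is $o_P(\epsilon_n^{-2})$. With probability tending to one, there are at most $\epsilon_n^{-2}\delta^{-d}$ close pairs.*

*Proof.* A residual index with $T_1\le H$ forms, with its nearest neighbor, a pair that violates condition 2 or 3. The expected number of such indices is at most $CnH^d(L\ell+L^d\delta^d)=o(na^d)$.

By Lemma A.2, the expected number of residual indices with $T_1>H$ is at most $Cna^d\sum_jL^{(d+\upsilon)/q_j}\delta^{\upsilon/2}=o(na^d)$.

The expected number of close pairs is at most $CnH^d$. Both claims now follow from (8) and Markov's inequality. ∎

Apply Lemma A.3 to a countable dense family of functions. A diagonal argument then gives sets of designs, with probability tending to one, along which (D) holds and Lemmas A.3 and A.4 hold as nonrandom statements. We fix a sequence of designs from these sets. The measures in Lemma A.3 converge vaguely to an absolutely continuous limit, so a change of variables gives (5).

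## Appendix B Proofs of theorems in Section 2

### B.1 Proof of Theorem 2.1

Take any sequence of distributions in $\mathcal P_n$. There are $O(\epsilon_n^{-2})$ pairs with $k_e>0$, and each has $\rho_e\le C\epsilon_n$. By Lemma A.1(b), each has $\|v\|\le an^{o(1)}$. Hence, uniformly over these pairs, $\rho_{je}\to0$, and both contrasts converge in $\ell_1$ to the simple difference.

Let $\bar\nu_e=(\operatorname{var}w_i+\operatorname{var}w_{i'})/2\ge\nu_e-o(1)$. Then $E(c_{1e}'w)^2$ and $E[(c_{1e}'w)(c_{2e}'w)]$ both equal $2\bar\nu_e+o(1)$. Terms from different pairs are independent, so $\hat Q/Q_n\overset P\to1$, where $Q_n=2\sum_ek_e\bar\nu_e\asymp\epsilon_n^{-2}$.

Next,

$$
\hat Q(\hat\beta-\beta)=\sum_ek_e(c_{1e}'m)(c_{2e}'g)+\sum_ek_e\big(c_{1e}'(w-m)\big)(c_{2e}'g)+\sum_ek_e(c_{1e}'w)(c_{2e}'u).
$$

The first sum is at most $B_n=2\sum_ek_e\nu_eb_e\asymp\epsilon_n^{-1}$ in absolute value. The second has mean zero and variance $o(\epsilon_n^{-2})$. The third has independent, mean-zero terms with bounded fourth moments. Its variance $s_n^2$ satisfies

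$$
c\epsilon_n^{-2}\le s_n^2\le4(1+o(1))\sum_ek_e^2\sigma_e^2\bar\nu_e. \tag{11}
$$

By Lyapunov's theorem, the third sum divided by $s_n$ is asymptotically standard normal. In particular, $\hat\beta-\beta=O_P(\epsilon_n)$.

It follows that $c_{2e}'(y-\hat\beta w)=c_{2e}'u+o_P(1)$ uniformly in $e$. Chebyshev's inequality then gives $\hat Q\,\widehat{\operatorname{se}}/s_n\overset P\to1$. Therefore

$$
\frac{\hat\beta-\beta}{\widehat{\operatorname{se}}}=Z_n+t_n+o_P(1),\qquad
|t_n|\le\frac{B_n}{s_n}=\frac{\widehat{\operatorname{bias}}}{\widehat{\operatorname{se}}}+o_P(1), \tag{12}
$$

where $Z_n\Rightarrow N(0,1)$, $t_n$ is nonrandom, and $B_n/s_n$ is bounded. Since the sequence of distributions was arbitrary, this proves (i).

If the variance bounds bind, then $\bar\nu_e=\nu_e+o(1)$ and the upper bound in (11) is an equality. Applying (5) to $Q_n$, $B_n$ and $s_n^2$ gives (ii). ∎

### B.2 Proof of Theorem 2.2: upper bounds

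Let $k$ be triangular and $h=h_\tau$. We have $\int k\,d\mu=1/(D+1)$ and $\int tk\,d\mu=D/((D+1)(D+2))$. By (5) and (7),

$$
h^2\sum_ek_e^2\sigma_e^2\nu_e=\tau^2,\qquad h^2\sum_ek_e\nu_e\to\tau^2/r,\qquad hB_n/2\to\bar B:=(1/r-1)\tau^2.
$$

Given any sequence in $\mathcal P_n$, pass to a subsequence along which $t_n$ converges, $hs_n/2\to\bar s>0$, and $h^2\sum_ek_e(\bar\nu_e-\nu_e)\to\Delta\ge0$. Then $h^2Q_n/2\to\bar Q:=\tau^2/r+\Delta$. Since $k_e\sigma_e^2\le1$, (11) gives

$$
\bar s^2\le\tau^2+\Delta,\qquad\text{and hence}\qquad\bar s\le\tau+\Delta/(2\tau).
$$

In units of $h$, the bias bound converges to $\bar B/\bar Q$ and the standard error to $\bar s/\bar Q$. We combine these limits with (12).

*Part (i).* The limiting $\gamma$ quantile of excess length, divided by $h$, is at most

$$
(2\bar B+2\tau\bar s)/\bar Q\le(2\tau^2/r+\Delta)/\bar Q\le2.
$$

*Part (ii).* Here $\tau=z$. Implicit differentiation gives $\operatorname{cv}'(t)=\tanh(t\operatorname{cv}(t))$, so $\operatorname{cv}$ is convex with slope at most one. Also $\operatorname{cv}(t)\ge t+z$. Thus the derivative of $s\mapsto s\operatorname{cv}(\bar B/s)$ lies between $z$ and $z_{1-\alpha/2}$. For $\alpha\le0.2$, we have $z_{1-\alpha/2}\le2z$.

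Put $\chi_0=z\operatorname{cv}(\bar B/z)\ge z^2/r$. The limiting half-length, divided by $h$, is

$$
\frac{\bar s\operatorname{cv}(\bar B/\bar s)}{\bar Q}\le\frac{\chi_0+\Delta}{z^2/r+\Delta}\le\frac{r\chi_0}{z^2}=\Gamma.
$$

The limiting distribution is continuous, so the fixed-length CI is honest as well.

Finally, $\Gamma-1=r(\operatorname{cv}(t)-t-z)/z$ with $t=(1/r-1)z>z$. The number $x=\operatorname{cv}(t)-t-z$ satisfies $\Phi(-z)-\Phi(-z-x)\le\Phi(-3z)$. For $\alpha=0.05$, we have $\Phi(-3z)<4.2\times10^{-7}$. This gives $x<4.2\times10^{-6}$ and $\Gamma-1<2\times10^{-6}$.

*Part (iv).* With $\tau^2=r/(1-r)$, we have $\bar B=1$ and $\bar B^2+\bar s^2\le\bar Q$. The second moment of the limiting distribution of $(\hat\beta-\beta)/h$ is therefore at most $1/\bar Q\le1-r$.

In each part, substituting $h/\epsilon_n\to\Omega\tau^r$ completes the proof. ∎

### B.3 A least favorable family

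For small $\zeta>0$, let $\Omega_\zeta$ be the value of (4) when $\nu$, $\sigma^2$ and $M_j$ are replaced by $(1+\zeta)\nu$, $(1-\zeta)\sigma^2$ and $(1-\zeta)M_j$. Then $\Omega_\zeta\to\Omega$ as $\zeta\to0$. Put $\tau(\eta)=(\eta/\Omega_\zeta)^{1/r}$.

**Proposition B.1.** *Fix a small $\zeta>0$ and $\bar\eta<\infty$. For large $n$, $\eta\in(0,\bar\eta]$ and $\theta\in[-1,1]$, there is a mixture $\bar P_{\theta,\eta}$ of elements of $\mathcal P_n$ that all have $\beta=\theta\eta\epsilon_n$. The mixture $\bar P_0=\bar P_{0,\eta}$ does not depend on $\eta$. Under $\bar P_0$,*

$$
\log\frac{d\bar P_{\theta,\eta}}{d\bar P_0}=\theta\tau(\eta)Z_{n,\eta}-\frac{\theta^2\tau(\eta)^2}2+o_P(1),\qquad Z_{n,\eta}\Rightarrow N(0,1).
$$

*Proof.* Write $h=\eta\epsilon_n$ and $\beta=\theta h$.

*Step 1: a submodel.* Let $\nu_i^0=(1+\zeta)\nu(x_i)$ and $(\sigma_i^0)^2=(1-\zeta)\sigma^2(x_i)$. For both members of a close pair, evaluate these at the center instead.

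Under a reference distribution, let all $w_i$ and $y_i$ be independent. Let $y_i=\pm\sigma_i^0$ with equal probabilities. Let $w_i$ take two values in $[0,1]$, with mean $m_0$ and variance $\nu_i^0$. We can always take $m_0=1/2$ and $w_i=1/2\pm(\nu_i^0)^{1/2}$. If $\nu$ is constant, we can instead take $w_i$ to be Bernoulli.

Put $\tilde w_i=(w_i-m_0)/\nu_i^0$ and $\tilde y_i=y_i/(\sigma_i^0)^2$. Given numbers $\xi_i$ and $\psi_i$, give observation $i$ the density

$$
(1+\xi_i\tilde w_i)\big(1+(\psi_i+\beta\nu_i^0\tilde w_i)\tilde y_i\big) \tag{13}
$$

relative to the reference distribution. Then (1) holds with $m(x_i)=m_0+\xi_i$ and $g(x_i)=\psi_i-\beta m_0$. If $\xi_i,\psi_i\to0$ uniformly, then for large $n$ the densities are positive and the moment conditions in $\mathcal P_n$ hold.

*Step 2: the prior.* Let $A_j=\bar\eta^{1/2}\ell^{p_j}a^{q_j}$, so that $A_1A_2=\bar\eta\epsilon_n\ge|\beta|$. By signs with correlation $\varrho$, we mean $(\omega_1,\omega_2)\in\{\pm1\}^2$ drawn with probabilities $(1+\varrho\omega_1\omega_2)/4$. All such draws below are independent.

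For a residual index, set $\xi_i=\psi_i=0$.

For a free index, set $(\xi_i,\psi_i)=(A_1\omega_1,A_2\omega_2)$, with correlation $-\beta\nu_i^0/(A_1A_2)$.

For a close pair, let $G_j=(1-\zeta)M_j\rho_{je}/2$ and $b_e^0=2G_1G_2/\nu_i^0$, and set

$$
\xi_i=A_1\omega_1+G_1\omega_1',\qquad \xi_{i'}=A_1\omega_1-G_1\omega_1',
$$
$$
\psi_i=A_2\omega_2+G_2\omega_2',\qquad \psi_{i'}=A_2\omega_2-G_2\omega_2'.
$$

Here $(\omega_1,\omega_2)$ has correlation $-\beta\nu_i^0/(2A_1A_2)$, and $(\omega_1',\omega_2')$ has correlation $-\theta\min\{1,h/b_e^0\}$.

At $\theta=0$, the prior does not depend on $\eta$. By Lemma A.1(b), $G_j\le\ell^{p_j}a^{q_j}n^{o(1)}$. Hence all $|\xi_i|$ and $|\psi_i|$ are at most $n^{-c}$.

*Step 3: the smoothness constraints.* In rescaled coordinates, we need a function with values $\xi_i/\ell^{p_1}$ and seminorm at most $M_1$. We add three kinds of functions. The argument for $\psi$ is the same.

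First, for each free index, take a function supported in $B(z_i,1)$ that has the required value at $z_i$ and vanishes at all other design points. By the definition of a free index, its seminorm can be made at most $2\bar\eta^{1/2}/L$. By (D), any point lies in at most $C_0\log n$ of the supports. The sum thus has seminorm $O(\log n/L)=o(1)$.

Second, for each close pair, take $\ell^{-p_1}\xi_{i'}\,\phi((\cdot-z_{i'})/\delta)$. It has the value $\xi_{i'}/\ell^{p_1}$ at both members and vanishes at all other design points. The supports are disjoint, so the sum has seminorm at most $a^{q_1}n^{o(1)}=o(1)$.

Third, for each close pair, choose $f_e$ vanishing on the rescaled $\mathcal S_e$, with $f_e(z_i)=\rho_{1e}/\ell^{p_1}$ and $|f_e|_{p_1}\le1+1/n$. Cut it off as in Lemma A.1(a), and multiply it by $(1-\zeta)M_1\omega_1'$. The result equals $(\xi_i-\xi_{i'})/\ell^{p_1}$ at $z_i$ and vanishes at all other design points. Different supports are at least $2L$ apart, and the derivatives of order $\underline p_1$ are $O(R^{s'})=o(L^{s'})$, where $s'=p_1-\underline p_1$. The sum therefore has seminorm at most $(1-\zeta)M_1(1+o(1))$.

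For large $n$, the total seminorm is below $M_1$ for every choice of signs. So the prior is supported on $\mathcal P_n$.

*Step 4: the likelihood.* The mixture density factors over free indices, residual indices and close pairs.

For a free index, the prior mean of (13) is

$$
1+(\beta\nu_i^0+E\xi_i\psi_i)\,\tilde w_i\tilde y_i=1.
$$

For a residual index, the density is $1+\beta\nu_i^0\tilde w_i\tilde y_i$.

For a close pair, the products $\xi_i\xi_{i'}=A_1^2-G_1^2$ and $\psi_i\psi_{i'}=A_2^2-G_2^2$ are nonrandom. Expanding the product of the two densities (13) and averaging gives

$$
\mathcal L_e+\sum_{l,l'\in e}E[\xi_l\psi_{l'}]\,\tilde w_l\tilde y_{l'}+\beta\nu_i^0\sum_{l\in e}\tilde w_l\tilde y_l+O(\epsilon_nn^{-c}),
$$

where

$$
\mathcal L_e=(1+\xi_i\xi_{i'}\tilde w_i\tilde w_{i'})(1+\psi_i\psi_{i'}\tilde y_i\tilde y_{i'})=1+O(n^{-c})
$$

is the exact density at $\theta=0$. By the choice of correlations,

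$$
E\xi_l\psi_l+\beta\nu_i^0=\frac{\theta\nu_i^0}2(h-b_e^0)_+=-E\xi_l\psi_{l'}\qquad(l\ne l').
$$

The density of the pair is therefore $\mathcal L_e+\theta U_e+O(\epsilon_nn^{-c})$, where

$$
U_e=\frac{\nu_i^0}2(h-b_e^0)_+\,(\tilde w_i-\tilde w_{i'})(\tilde y_i-\tilde y_{i'}).
$$

Under $\bar P_0$, the likelihood ratio is thus a product of independent factors $1+X$, where each $X$ has mean zero and is $O(\epsilon_n)$. By Lemma A.4, the residual indices contribute total variance $o(1)$. The remainders for the close pairs also have mean zero, and their total variance is at most $C\delta^{-d}n^{-2c}\to0$. The leading terms $U_e/\mathcal L_e$ have mean zero and total variance

$$
(1+o(1))\sum_{e\text{ close}}\frac{\nu_i^0}{(\sigma_i^0)^2}(h-b_e^0)_+^2.
$$

An isolated pair with $\rho_e\le C\epsilon_n$ has $\kappa_{ji}\le Ca^{q_j}$ for some $j$. If the pair is not close, $i$ is therefore residual. So extending the sum to all isolated pairs changes it by $o(1)$, and by (5) it converges to $\tau(\eta)^2$. The expansion $\log(1+X)=X-X^2/2+O(|X|^3)$ and the Lindeberg theorem complete the proof. ∎

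### B.4 Proof of Theorem 2.2: lower bounds

By Proposition B.1, for each $\eta$, the experiments $\{\bar P_{\theta,\eta}:|\theta|\le1\}$ converge to that of observing $N(\theta\tau(\eta),1)$. Limits of power functions and of estimators' distributions can therefore be matched in this normal experiment (van der Vaart, 1998, Theorems 9.3 and 15.1). In particular, a test of $\theta_0$ with asymptotic level $\alpha$ has asymptotic power at $\theta_1$ of at most

$$
\Phi\big(|\theta_1-\theta_0|\,\tau(\eta)-z\big). \tag{14}
$$

Probability bounds that hold uniformly over $\mathcal P_n$ also hold under the mixtures. The remaining arguments follow Donoho (1994) and Armstrong and Kolesár (2018).

*Part (i).* Suppose the worst-case quantile is below $2\eta\epsilon_n$ along a subsequence. The test that rejects when $\hat c>-\eta\epsilon_n$ has asymptotic level $\alpha$ at $\theta=-1$, and power at least $\gamma$ at $\theta=1$. By (14), $2\tau(\eta)\ge z+z_\gamma$. Hence $\eta\ge\Omega_\zeta((z+z_\gamma)/2)^r$.

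*Part (ii).* Let $\eta$ exceed the asymptotic half-length. The test that rejects when $-\eta\epsilon_n\notin\mathcal C_n$ has asymptotic level $\alpha$ at $\theta=-1$. With probability tending to one, the CI does not contain both $\pm\eta\epsilon_n$. The asymptotic power at $\theta=1$ is therefore at least $1-\alpha$. By (14), $\tau(\eta)\ge z$, so $\eta\ge\Omega_\zeta z^r$.

*Part (iii).* By (14), $\liminf_n\bar P_0(\pm\eta\epsilon_n\in\mathcal C_n)\ge\Phi(z-\tau(\eta))$ for each sign and each $\eta\le\bar\eta$. Expected length is the integral of the probabilities of covering each point (Pratt, 1961). By Fatou's lemma, the left side of (iii) is at least

$$
2\int_0^{\bar\eta}\Phi\big(z-(\eta/\Omega_\zeta)^{1/r}\big)\,d\eta.
$$

This tends to $2\Omega_\zeta E(z-Z)_+^r$ as $\bar\eta\to\infty$.

*Part (iv).* The minimax MSE for a mean in $[-\tau,\tau]$, observed with standard normal noise, is at least $0.8\,\tau^2/(1+\tau^2)$ (Donoho, Liu and MacGibbon, 1990). Projecting $\tilde\beta/\epsilon_n$ onto $[-\eta,\eta]$ does not increase its loss under the mixtures, and it makes the truncation irrelevant for $C\ge4\eta^2$. The left side of (iv) is thus at least $0.8\,\eta^2/(1+\tau(\eta)^2)$. Choose $\eta$ so that $\tau(\eta)^2=r/(1-r)$.

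Letting $\zeta\to0$ gives all four bounds. The claim for binary treatments follows from the Bernoulli choice in Step 1. ∎

## References

Armstrong, T. B. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Armstrong, T. B. and M. Kolesár (2020). Simple and honest confidence intervals in nonparametric regression. *Quantitative Economics* 11, 1–39.

Armstrong, T. B. and M. Kolesár (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89, 1141–1177. The remark cited is in the introduction of arXiv:1712.04594, version of December 2018.

Aronow, P. M. and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* 60, 567–596.

Dobriban, E., R. Mukherjee, J. M. Robins and Z. Wang (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

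Donald, S. G. and W. K. Newey (1994). Series estimation of semilinear models. *Journal of Multivariate Analysis* 50, 30–40.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Donoho, D. L., R. C. Liu and B. MacGibbon (1990). Minimax risk over hyperrectangles, and implications. *Annals of Statistics* 18, 1416–1437.

Donoho, D. L. and M. Nussbaum (1990). Minimax quadratic estimation of a quadratic functional. *Journal of Complexity* 6, 290–323.

Ingster, Y. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Pratt, J. W. (1961). Length of confidence intervals. *Journal of the American Statistical Association* 56, 549–567.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335–421. IMS.

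Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

Sacks, J. and D. Ylvisaker (1978). Linear estimation for approximately linear models. *Annals of Statistics* 6, 1122–1137.

Shen, Y., C. Gao, D. Witten and F. Han (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics* 48, 3589–3618.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Economics Letters* 57, 135–143.
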